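# The Price of Monotonicity: Optimal Worst-case Complexity of Gradient-related Line-search Methods

Claude

*Autonomous unpublished manuscript*

The known worst-case bounds for the family of non-monotone line-search methods are no better than those for its monotone members. We prove that non-monotonicity does improve the worst case, and we determine by how much. We consider all deterministic methods that use gradient-related directions and an Armijo condition relaxed by terms $\nu_k\ge0$. For smooth convex functions, the optimal number of iterations needed to reach a gradient of norm at most $\varepsilon$ is $\varepsilon^{-4/3+o(1)}$ if $\nu_k=0$, it is $\varepsilon^{-5/4+o(1)}$ if the terms have a bounded sum, and it is $\varepsilon^{-1+o(1)}$ if they are merely bounded. Thus the family contains a method that is optimal among first-order methods up to logarithms, and no monotone or Zhang–Hager method in the family has this property.

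Keywords: Non-monotone line search; Worst-case complexity; Gradient-related directions; Lower bounds; Acceleration.

## 1. Introduction

Consider the problem

$$\min_{x\in M}F(x),\tag{1.1}$$

where $F$ is a smooth function on a Riemannian manifold $M$. A line-search method moves from $x_k$ along a direction whose angle with the negative gradient is bounded away from $90^\circ$. It accepts a step-size when the Armijo condition holds up to an additive term $\nu_k\ge 0$. The choice $\nu_k=0$ gives the monotone methods. The rules of Grippo, Lampariello and Lucidi [2] and of Zhang and Hager [3] correspond to particular non-negative terms, see [4].

Non-monotone rules are used because they are often faster, but their complexity theory does not explain this. Bounds of $\mathcal O(\varepsilon^{-2})$ iterations were obtained in [5, 6, 7] for Euclidean spaces and by Oviedo [1] for manifolds. In those analyses $\nu_k$ is an error term, so the bound is smallest when $\nu_k=0$. Galli et al. [8] recently noted that a rigorous bound showing non-monotone line searches to be faster is still missing. To establish an advantage over every monotone rule, one needs both a fast non-monotone method and a lower bound for the entire monotone family.

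No such separation exists for general non-convex functions with Lipschitz gradient, since the gradient method is already optimal there [9]. We show that it exists in the next basic case, that of a convex function on a Euclidean space. Let $L$ be the Lipschitz constant of the gradient, let $F(x_0)-\inf F\le\Delta$, and put $\kappa=L\Delta/\varepsilon^2$. Our bounds on the number of iterations needed to obtain $\|\nabla F(x_k)\|\le\varepsilon$ are as follows. Here $b>0$ is fixed and $\delta>0$ is arbitrary.

| Non-monotone terms | Attained by some method | Required by every method |
|---|---|---|
| $\nu_k=0$ | $\mathcal O(\kappa^{2/3})$ | $\Omega(\kappa^{2/3-\delta})$ |
| $\sum_k\nu_k\le b\Delta$ | $\mathcal O(\kappa^{5/8}\log^3\kappa)$ | $\Omega(\kappa^{5/8})$ |
| $\sup_k\nu_k\le b\Delta$ | $\mathcal O(\kappa^{1/2}\log^2\kappa)$ | $\Omega(\kappa^{1/2})$ |

The lower bounds hold for all Armijo and angle constants. They allow unlimited memory and exact knowledge of $F$ on every search line. In particular, they cover quasi-Newton and conjugate gradient directions with an angle safeguard. The first two upper bounds require the Armijo and angle constants to be smaller than an absolute constant. The order $\kappa^{1/2}$ is known to be optimal for unrestricted first-order methods [10, 11].

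The closest earlier results concern the direction $-\nabla F(x_k)$. Chebyshev steps beat exact line search on quadratics [17]. On smooth convex functions, the silver step-sizes [12] and their variants [13] give $\mathcal O(\kappa^{0.787})$. Lower bounds for predetermined step-sizes, in terms of function values, are proved in [14, 15], and adaptive step-sizes are studied in [16]. Those lower bounds do not apply to line searches. Monotone steps can accelerate the gradient method when the Hessian is Lipschitz [18]. Monotone versions of Nesterov's method also exist [19, 20], but they evaluate gradients away from the monotone sequence or impose no angle condition. We are not aware of an earlier separation between the monotone and non-monotone families.

We borrow several tools. The upper bounds use Nesterov's scheme [21] with a relaxed choice of the extrapolated point as in [20], regularization [22], and the aggregation of linearizations from bundle methods [23]. The lower bounds use resisting oracles [24, 9], a smoothed maximum of affine functions [25], and Huber-type pieces, which are common in worst-case examples for the gradient method.

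Section 2 defines the family of methods. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 contains the conclusions.

## 2. Non-monotone line-search algorithm

From now on $M=\mathbb R^N$ with its usual retraction, and $x_0=0$. We write $g_k=\nabla F(x_k)$, $s_k=x_{k+1}-x_k$ and $t_+=\max\{t,0\}$. We assume $\kappa\ge2$ and the following.

- **A1**: [Convexity and lower bound]. $F$ is convex and $F(x_0)-\inf F\le\Delta$.
- **A2**: [Lipschitz gradient]. $\nabla F$ is $L$-Lipschitz.

**Algorithm 1** Gradient-related line-search method

**Require:** $c_1\in(0,1)$, $c_2\in(0,1]$, $k:=0$.

1. Evaluate $F(x_k)$ and $g_k$. If $\|g_k\|\le\varepsilon$, stop.
2. Choose $d_k\neq0$ with
$$\langle g_k,d_k\rangle\le-c_2\|g_k\|\|d_k\|.\tag{2.1}$$
3. With access to the whole function $t\mapsto F(x_k+td_k)$, choose $\nu_k\ge0$ and $\tau_k>0$ with
$$F(x_k+\tau_kd_k)\le F(x_k)+\nu_k+c_1\tau_k\langle g_k,d_k\rangle.\tag{2.2}$$
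4. Set $x_{k+1}=x_k+\tau_kd_k$, increase $k$, and go to Step 1.

A *method* is a deterministic rule for these choices. It may depend on $N,L,\Delta,\varepsilon$ and on all earlier observations. Its *complexity* is the largest number of iterations over all $N$ and all $F$ satisfying **A1–A2**. A method is

- *monotone* if it always takes $\nu_k=0$;
- *$b$-summable* if always $\sum_k\nu_k\le b\Delta$;
- *$b$-bounded* if always $\nu_k\le b\Delta$.

Algorithm 1 contains the Euclidean case of the algorithm in [1]. We leave the search for $\tau_k$ unspecified, so the length of $d_k$ is immaterial.

With $\sigma=c_1c_2$, conditions (2.1) and (2.2) give

$$\sigma\|g_k\|\|s_k\|\le F(x_k)-F(x_{k+1})+\nu_k.\tag{2.3}$$

For $\nu_k=0$ this is the primary descent condition of [26]. Our lower bounds use (2.1)–(2.2) only through (2.3). In the other direction, **A2** shows that any step along a descent direction satisfies (2.2) with

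$$\nu_k=\tfrac L2\|s_k\|^2.\tag{2.4}$$

**Remark 1.** *The Zhang–Hager rule has $\nu_k=Z_k-F(x_k)$, where $Z_0=F(x_0)$, $Z_k=\theta_kZ_{k-1}+(1-\theta_k)F(x_k)$ and $0\le\theta_k\le\eta_{\max}$. Hence $\nu_k=\frac{\theta_k}{1-\theta_k}(Z_{k-1}-Z_k)$, and $Z_k$ is non-increasing. For $\eta_{\max}<1$ the rule is therefore $b$-summable with $1+b=1/(1-\eta_{\max})$.*

## 3. Complexity analysis

In this section we divide $F$ by $L$, so that $L=1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A *minorant* of a function is an affine function lying below it. Each *move* below is one iteration of Algorithm 1.

Nesterov's extrapolation step need not satisfy (2.1). We replace it by a short sequence of admissible moves.

**Algorithm 2** Accelerated run

**Require:** a convex function $f$ with 2-Lipschitz gradient, a point $x$, an integer $T\ge1$.

Put $w_0=z_0=x$, $a_i=i/16$ and $A_i=i(i+1)/32$. For $i=1,\dots,T$:

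1. Set $y=(A_{i-1}w_{i-1}+a_iz_{i-1})/A_i$ and $w=w_{i-1}$.
2. While $\langle\nabla f(w),w-y\rangle>\frac18\|\nabla f(w)\|^2$, move to
$$w\leftarrow y-\tfrac12\|y-w\|\,\nabla f(w)/\|\nabla f(w)\|.$$
3. Set $\tilde w_i=w$, $p_i=\nabla f(w)$ and $z_i=z_{i-1}-a_ip_i$. Move to $w_i=\tilde w_i-p_i/2$.

Each move in Step 2 halves the distance to $y$. If that loop is infinite, we put $\tilde w_i=y$. This convention only serves to complete, in the analysis, a run that has been interrupted by a stopping test.

**Lemma 1.** *Let $\lambda=A_T$, $G=f(x)-\inf f$ and $c_0=1/4000$. Algorithm 2 yields a number $\rho\ge0$ with $\rho^2\le2\lambda G$, and a minorant $\ell$ of $f$, with the following properties.*

*(a) A move $s$ from a point $w$ satisfies $\langle\nabla f(w),s\rangle\le-\frac13\|\nabla f(w)\|\|s\|$ and $\|s\|^2\le CG$. Moreover $\sum\|s\|^2\le C\rho^2$, and all visited points lie within $11\rho$ of $x$.*

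*(b) $f(w_T)\le\ell(x)-c_0\rho^2/\lambda$ and $\|\nabla\ell\|\le2\rho/\lambda$.*

*(c) $f(w_T)\le f(z)+\|z-x\|^2/(2\lambda)$ for all $z$.*

*(d) At most $CT\log(2+G/\varepsilon^2)$ moves are made before the run ends or reaches a point with $\|\nabla f\|\le\varepsilon/2$.*

*Proof* Define

$$\ell_i=\frac1{A_i}\sum_{j\le i}a_j\big(f(\tilde w_j)+\langle p_j,\cdot-\tilde w_j\rangle\big),\qquad W_i=A_i\big(\ell_i(x)-f(w_i)\big),\qquad W_0=0.$$

Then $\ell_i$ is a minorant with gradient $(x-z_i)/A_i$. We have $f(w_i)\le f(\tilde w_i)-\|p_i\|^2/4$. Together with convexity and the exit test of Step 2, this gives

$$W_i-W_{i-1}\ge a_i\langle p_i,x-z_{i-1}\rangle+A_i\langle p_i,y-\tilde w_i\rangle+\tfrac{A_i}4\|p_i\|^2\ge a_i\langle p_i,x-z_{i-1}\rangle+\tfrac{A_i}8\|p_i\|^2.$$

Since $a_i^2\le A_i/8$, summation yields

$$\tfrac12\|z_i-x\|^2+\tfrac1{16}\sum_{j\le i}A_j\|p_j\|^2\le W_i\le A_iG.\tag{3.1}$$

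In particular $f(w_T)\le\ell_T(x)-\frac\lambda2\|\nabla\ell_T\|^2=\min_z\{\ell_T(z)+\|z-x\|^2/(2\lambda)\}$, which proves (c).

Put $\rho_i^2=2\max_{j\le i}W_j$ and $\rho=\rho_T$. By (3.1), $\|z_i-x\|\le\rho$. By the Cauchy–Schwarz inequality and $\sum 1/A_j\le32$, we also have $\sum_j\|p_j\|/2\le8\rho$.

Suppose that $\|w_{i-1}-x\|\le D$ with $D\ge3\rho$, and let $\vartheta=a_i/A_i=2/(i+1)$. Every point reached in Step 2 is at distance at most

$$(1-\vartheta)D+\vartheta\rho+\tfrac\vartheta2(D+\rho)\le D$$

from $x$. Step 3 adds at most $\|p_i\|/2$. By induction, all points lie within $11\rho$ of $x$.

The same argument, applied to the first $i-1$ rounds, gives

$$\|y-w_{i-1}\|\le\frac{24\rho_{i-1}}{i+1}\le6\sqrt G.$$

A move in Step 2 has length at most $\frac32\|y-w\|$. Its component along $-\nabla f(w)$ is at least $\frac12\|y-w\|$, because $\langle\nabla f(w),y-w\rangle<0$. These facts, the halving of $\|y-w\|$, and (3.1) prove (a). The loop continues only while $\|y-w\|>\|\nabla f(w)\|/8$, which proves (d).

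For (b), take $\ell=\ell_T$ if $\|z_T-x\|\ge\rho/44$, and apply (3.1). Otherwise choose $i$ with $2W_i=\rho^2$. Then

$$f(w_i)\ge\ell_T(w_i)\ge f(w_T)-11\rho\|z_T-x\|/\lambda\ge f(w_T)-\rho^2/(4\lambda).$$

Hence $\ell=(A_T\ell_T+A_i\ell_i)/(A_T+A_i)$ satisfies $\ell(x)-f(w_T)\ge\rho^2/(8\lambda)$. In both cases $\|\nabla\ell\|\le2\rho/\lambda$. □

A *correction* from $x$, with parameter $\lambda=A_T\ge1$, is a run of Algorithm 2 on $f=F$. Write $x^+=w_T$, $\ell^+=\ell$ and $r=\rho/\lambda$. Then

$$F(x^+)\le\ell^+(x)-c_0\lambda r^2,\qquad\|\nabla\ell^+\|\le2r,\qquad\|x^+-x\|\le11\lambda r.\tag{3.2}$$

A correction may be followed by a *refinement*. This consists of consecutive runs of Algorithm 2, of $2T+1$ rounds each, on $f=F+\|\cdot-x^+\|^2/(2\lambda)$. It starts from $x^+$ and stops at the first point $\hat x$ with

$$\|\nabla F(\hat x)\|\le\max\{\varepsilon,\,10\|\hat x-x^+\|/\lambda\}.$$

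**Lemma 2.** *Let $G=F(x)-\inf F$. There is an absolute constant $C_1\ge2$ such that*

$$\|\hat x-x^+\|\le C_1\lambda r,\qquad\|\nabla F(\hat x)\|\le\max\{\varepsilon,C_1r\}.\tag{3.3}$$

*The moves of the correction and of the refinement satisfy (2.1) with $c_2=1/5$, as well as $\|s\|^2\le CG$ and $\sum\|s\|^2\le C\lambda^2r^2$. At most $C\sqrt\lambda\log^2(2+G/\varepsilon^2)$ of them are made before $\hat x$ or an $\varepsilon$-stationary point is reached.*

*Proof* By (3.2), $F(z)\ge\ell^+(z)\ge F(x^+)-2r\|z-x^+\|-22\lambda r^2$ for all $z$. Therefore

$$f(x^+)-\inf f\le24\lambda r^2\le48G.$$

The function $f$ is $1/\lambda$-strongly convex and $A_{2T+1}\ge4\lambda$. By Lemma 1(c), each run divides $f-\inf f$ by at least four. The number $\rho$ of the $i$-th run is thus at most $C2^{-i}\lambda r$. Lemma 1(a) now gives (3.3) and the bounds on the moves.

Before the refinement stops we have $\|\nabla f-\nabla F\|<\|\nabla F\|/10$. So the cosine $1/3$ with respect to $-\nabla f$ gives a cosine of at least $0.9/3-0.1=1/5$ with respect to $-\nabla F$. We also have $\|\nabla f\|>0.9\varepsilon$, and $\|\nabla f\|^2\le4(f-\inf f)$. Hence there are at most $C\log(2+G/\varepsilon^2)$ runs. Lemma 1(d) bounds the length of each. □

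**Theorem 1.** *Let $c_1\in(0,1)$, $c_2\le1/5$ and $b\in(0,1]$. There is a $b$-bounded method of complexity at most $C\sqrt{\kappa/b}\,\log^2(\kappa/b)$.*

*Proof* Perform one correction and one refinement from $x_0$. Since $r^2\le2\Delta/\lambda$, a parameter $\lambda$ of order $\kappa$ gives $C_1r\le\varepsilon$. In the original scale each move satisfies $\|s\|^2\le C\Delta/L$, where we may take $C\ge1$. Now run the same method with the Lipschitz constant $CL/b$ in place of $L$. The terms (2.4), computed with the true $L$, are then at most $b\Delta$. □

**Remark 2.** *Theorem 1 also applies to the prescribed terms $\nu_k=\Delta/(k+1)^a$ with $0<a<1$. Taking $b=K^{-a}$ for a horizon $K$, we obtain the complexity $\kappa^{1/(2-a)}$ up to logarithms. For small $a$, this choice gives a very poor bound in the analyses of [1, 7], yet here it is nearly optimal.*

The other two methods alternate long monotone steps with corrections. We admit one further type of correction. The *plain correction* has $\lambda=1$, $r=\|\nabla F(x)\|$ and $\hat x=x^+=x-\nabla F(x)$, and $\ell^+$ is the linearization of $F$ at $x$. It satisfies (3.2) and (3.3). It also satisfies (2.2) with $\nu_k=0$ when $c_1\le1/2$.

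The next algorithm halves the norm of the gradient. We put $\theta=c_0/100$. The constants $B$ and $C_4$ are fixed in the proof of Lemma 3.

**Algorithm 3** Stage

**Require:** a point $x$ with $\|\nabla F(x)\|\le2\varepsilon$, a type of correction with parameter $\lambda$, an integer $n$.

Put $\Lambda=\lambda n^2$ and $\gamma=2\varepsilon$, and let $\ell$ be the linearization of $F$ at $x$. Repeat the following cycle, and stop as soon as a point with $\|\nabla F\|\le\varepsilon$ is reached.

1. Let $p=\nabla\ell$. Let $t$ be the smallest number in $[0,\theta\lambda n]$ with $\langle\nabla F(x-tp),p\rangle\le\gamma^2/2$. If it exists, call the cycle *short* and set $\zeta=2(C_4+1)/n^2$. Otherwise call the cycle *full* and set $t=\theta\lambda n$, $\zeta=0$.
2. Set $x'=x-tp$, and move there if $t>0$. Let $\ell'$ be the linearization of $F$ at $x'$.
3. Make a correction from $x'$. With $\eta=(1-\zeta)t/(\Lambda+t)$, replace $\ell$ by $(1-\eta-\zeta)\ell+\eta\ell^++\zeta\ell'$.
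4. While the last correction had $r>B\gamma$, make another one from the current point. Then make a refinement and set $x=\hat x$.
5. Multiply $\gamma^2$ by $1+C_4/n^2$ if the cycle is full, and by $1-1/n^2$ if it is short.

The analysis rests on the non-negative potential

$$\Psi=F(x)-\ell(x)+\tfrac\Lambda2\|\nabla\ell\|^2,$$

evaluated at the current point and the current minorant.

**Lemma 3.** *There are absolute constants $B,C_3,C_4,C_5$ such that the following holds whenever $n\ge C_5\lambda$. At the start of every cycle,*

$$\Psi\le\Lambda\gamma^2,\qquad\|\nabla F(x)\|\le C_3\gamma.\tag{3.4}$$

*At the end of the cycle, the new potential satisfies*

$$\Psi_{new}\le(1-\zeta)\Psi+\tfrac\zeta2\Lambda\gamma^2+C_4\lambda\gamma^2-\tfrac{c_0}4\lambda\sum r^2,\tag{3.5}$$

*where the sum runs over the corrections of the cycle. The same inequality holds after each correction, with the sum taken up to that point.*

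*Proof* Initially (3.4) holds. Assume that it holds at the start of a cycle, so that $\|p\|\le2\gamma$. Write $g=\nabla F(x)$, $g'=\nabla F(x')$ and $p^+=\nabla\ell^+$. If $t>0$, then $\langle g',p\rangle>0$, and cocoercivity gives $\|g'-g\|^2\le t\langle g-g',p\rangle\le2C_3t\gamma^2$. In all cases $\|g'-p\|\le C\gamma\sqrt{\lambda n}$.

Step 3 changes the gradient of $\ell$ by $e=\eta(p^+-p)+\zeta(g'-p)$. We have $\eta\le\theta/n$. We choose $C_5$ last, so large that $\zeta\le1$ and $\zeta\|g'-p\|\le\gamma/n$. Then

$$\|e\|\le2(\theta r+\gamma)/n.\tag{3.6}$$

Let $\ell_{new}$ be the new minorant. We use (3.2), the inequality $\ell^+(x')\le\ell'(x')$, and the identity $(1-\eta-\zeta)t=\Lambda\eta$. They give

$$\begin{aligned}F(x^+)-\ell_{new}(x')&\le-c_0\lambda r^2+(1-\eta-\zeta)(\ell^+-\ell)(x')\\&\le-c_0\lambda r^2+(1-\zeta)\big(F(x)-\ell(x)\big)-\Lambda\eta\langle p^+-p,p\rangle.\end{aligned}$$

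Since $\zeta\langle g',p\rangle\le\zeta\gamma^2/2$, we also have

$$\tfrac\Lambda2\|p+e\|^2\le(1-\zeta)\tfrac\Lambda2\|p\|^2+\Lambda\eta\langle p^+-p,p\rangle+\tfrac\zeta2\Lambda\gamma^2+\tfrac\Lambda2\|e\|^2.$$

The inner products cancel when these inequalities are added. So the potential after Step 3 is at most

$$(1-\zeta)\Psi+\tfrac\zeta2\Lambda\gamma^2-c_0\lambda r^2+\tfrac\Lambda2\|e\|^2+11\lambda r\|p+e\|.$$

By (3.6), the last two terms are at most $\lambda[(4\theta^2+22\theta)r^2+44r\gamma+4\gamma^2]$. Hence the last three terms are at most

$$-\tfrac{c_0}2\lambda r^2+C_2\lambda\gamma^2,\qquad C_2=4+44^2/c_0.\tag{3.7}$$

For $n^2\ge C_2$ the potential is now at most $2\Lambda\gamma^2$, so $\|\nabla\ell_{new}\|\le2\gamma$. By (3.2), each further correction changes the potential by at most $-c_0\lambda r^2+22\lambda r\gamma$, which is again bounded by (3.7).

Put $B^2=4C_2/c_0$. For every correction except the last we have $r>B\gamma$, and then (3.7) is at most $-c_0\lambda r^2/4$. For the last one, $r\le B\gamma$. Unless the stage stops, convexity and (3.3) show that the refinement increases the potential by at most

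$$(\|\nabla F(\hat x)\|+2\gamma)\|\hat x-x^+\|\le(C_1B+2)C_1B\lambda\gamma^2.$$

This proves (3.5) with $C_4=C_2+(C_1B+2)C_1B$. Step 5 then restores the first inequality in (3.4). The second follows from (3.3) with $C_3=2C_1B$. □

**Lemma 4.** *Let $n\ge C_5\lambda$ and $c_*=1/(4C_3)$. The moves in Step 2 satisfy (2.1)–(2.2) with $\nu_k=0$ for all $c_1,c_2\le c_*$. In a full cycle this move decreases $F$ by at least $c\lambda n\varepsilon^2$. Until the stage stops or completes $n^2$ full cycles, it makes at most $Cn^2$ corrections, and these satisfy $\sum r^2\le Cn^2\varepsilon^2$.*

*Proof* If $t>0$, then $\langle g,p\rangle\ge\gamma^2/2\ge c_*\|g\|\|p\|$, and

$$F(x)-F(x')\ge t\gamma^2/2\ge c_*t\langle g,p\rangle.$$

By (3.4), every cycle starts with $\gamma>\varepsilon/C_3$. This proves the first two claims.

With at most $n^2$ full cycles we have $\gamma^2\le4e^{C_4}\varepsilon^2$. Since $\gamma>\varepsilon/C_3$, Step 5 allows at most $Cn^2$ short cycles. Summing (3.5), and recalling that $\zeta\Lambda\le C\lambda$, gives $\sum r^2\le Cn^2\varepsilon^2$. An interrupted correction is completed for the purpose of this estimate. In each cycle, all corrections but one have $r>B\varepsilon/C_3$, so their total number is at most $Cn^2$. □

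**Theorem 2.** *Let $c_1,c_2\le c_*$.*

*(a) There is a monotone method of complexity $\mathcal O(\kappa^{2/3})$.*

*(b) For each fixed $b\in(0,1]$ there is a $b$-summable method of complexity $\mathcal O(\kappa^{5/8}\log^3\kappa)$.*

*Proof* We have $\|g_0\|\le\sqrt{2\Delta}$. Let $I\ge0$ be the least integer with $2^{I+1}\varepsilon\ge\sqrt{2\Delta}$. We run stages with targets $\varepsilon_i=2^i\varepsilon$ for $i=I,\dots,0$. Put $\kappa_i=\kappa/4^i\ge1/2$. Stage $i$ uses $n=\lceil C_6(\kappa_i/\lambda)^{1/3}\rceil$, where $C_6\ge2C_5$ is a large absolute constant. By Lemma 4, the moves in Step 2 of $n^2$ full cycles would decrease $F$ by more than $2\Delta$. This is impossible if $\sum\nu_k\le\Delta$, so in that case the stage stops earlier.

For (a), use plain corrections. Stage $i$ takes $\mathcal O(n^2)=\mathcal O(\kappa_i^{2/3})$ iterations, and these numbers form a geometric series.

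For (b), let $\omega=C_7(I+1)/b$ with $C_7\ge 1$. If $\kappa_i<16\omega^3$, use plain corrections. These stages cost $\mathcal O(\omega^2)$ iterations in total. Otherwise let $\lambda$ be the largest number $A_T$ not exceeding $(\kappa_i/\omega^3)^{1/4}$. Then $\lambda\ge1$ and $n\ge C_6\omega\lambda$. Use the terms (2.4) for the moves of corrections and refinements. By Lemmas 2 and 4, their sum over the stage is at most

$$C\lambda^2n^2\varepsilon_i^2\le C\Delta\lambda/n\le C\Delta/\omega.$$

For large $C_7$ the total over all stages is at most $b\Delta$. In particular $F-\inf F\le2\Delta$ throughout. Stage $i$ therefore takes at most

$$Cn^2\sqrt\lambda\log^2\kappa\le C\kappa_i^{2/3}\lambda^{-1/6}\log^2\kappa\le C\kappa_i^{5/8}\omega^{1/8}\log^2\kappa$$

iterations. Summing over $i$ proves (b). □

## 4. Lower complexity bounds

Rescaling the variables and the values changes $L$ and $\varepsilon$ at will, while preserving $\kappa$, $\sigma$ and $b$. So we may choose $L$ and $\varepsilon$ conveniently.

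We shall construct functions $f$ in explicit coordinates. A coordinate is *hidden at iteration $k$* if the corresponding partial derivative of $f$ vanishes at $x_0,\dots,x_{k-1}$. We need the following form of the resisting oracle of [24, 9].

**Lemma 5.** *To prove a lower bound of $K$ iterations, it suffices to consider sequences that satisfy (2.3) and whose hidden coordinates vanish. After $x_k$ has been chosen, we may replace $f$ by another function satisfying **A1–A2**, provided that the values and gradients are unchanged on the subspace where the hidden coordinates vanish.*

*Proof* Let $f$ have $N'$ variables and take $N=N'+K$. Give the method the function $F(x)=f(U^\top x)$, where $U$ has orthonormal columns. Choose each column only when it first enters a gradient $g_k$, and choose it orthogonal to the earlier columns and to $d_0,\dots,d_{k-1}$. At the end, choose the remaining columns in the same way.

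The hidden coordinates of $U^\top x$ vanish on all previous search lines. So the answers are well defined, and the stated replacements do not alter them. Gradient norms are preserved and $\|U^\top s_k\|\le\|s_k\|$. Hence the sequence $U^\top x_k$ satisfies (2.3) for $f$. □

We use the Huber function $H_\gamma(u)=\int_0^u\min\{\gamma,t_+\}\,dt$. For $m\in\mathbb N$, $\beta=\gamma\sqrt m$, $t\in\mathbb R$ and $z\in\mathbb R^m$, we also define

$$V(t,z)=\max\Big\{\sum_{l=1}^m\pi_l\Big(\frac t{\sqrt m}-l\beta-z_l\Big)-\tfrac12\|\pi\|^2:\ \pi\ge0,\ \sum_l\pi_l\le\beta\Big\}.$$

This is a non-negative convex function, with 1-Lipschitz gradient, of the variables $v_l=t/\sqrt m-l\beta-z_l$. It vanishes, together with its gradient, when $t\le0$ and $z=0$.

**Lemma 6.** *We have $|\partial_tV|\le\|\nabla_zV\|$. If $z_l=\dots=z_m=0$, then $\partial V/\partial z_{l'}=0$ for all $l'>l$. If $z_m=0$ and $t\ge2\gamma m^2$, then $\|\nabla_zV\|\ge\gamma$.*

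*Proof* The maximizer has the form $\pi_l=(v_l-\mu)_+$, where $\mu\ge0$, and $\mu=0$ if $\sum\pi_l<\beta$. We have $\nabla_zV=-\pi$ and $\partial_tV=\sum\pi_l/\sqrt m$, which gives the first claim. In the second situation, $\pi_{l'}>0$ would imply $\pi_l\ge\pi_{l'}+\beta>\beta$. In the third, $v_m\ge\beta$, so $\sum\pi_l=\beta$ and $\|\pi\|\ge\gamma$. □

For $\gamma=1$, the function $V(2m^2,\cdot)$ has initial value at most $2m^2$, and its gradient has norm at least one at $x_0,\dots,x_{m-1}$. This recovers the known bound $\Omega(\sqrt\kappa)$ for all methods, whatever the terms $\nu_k$.

**Theorem 3.** *Let $c_1\in(0,1)$, $c_2\in(0,1]$ and $b\ge0$. If $\sigma\kappa/(1+b)$ exceeds an absolute constant, every $b$-summable method has complexity at least $c\,(\sigma\kappa/(1+b))^{5/8}$, where $c>0$ is absolute.*

*Proof* Let $\gamma\ge1$, $m\ge2$, $n=m^4$, $D=6\gamma m^2$ and $S=4\sqrt nD$. The variables are $y\in\mathbb R$ and, for each *cell* $i=1,\dots,n$, a pair $(w_i,z^i)\in\mathbb R\times\mathbb R^m$. Put $t_i=(y-iS)/(4\sqrt n)$ and

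$$f=H_1\big((n+1)S-y\big)+\sum_{i=1}^n\Big[\tfrac12(t_i-w_i)_+^2+V(t_i,z^i)\Big].$$

This function is convex and non-negative, its gradient is 3-Lipschitz, and $f(0)\le(n+1)S$.

Let $\phi$ be the norm of the gradient in the cell variables. By Lemma 6, the $y$-derivative of the sum is at most $\phi/2$ in absolute value. Thus $\|\nabla f\|\ge\max\{\phi,1-\phi/2\}\ge2/3$ whenever $y\le nS$. Take $\varepsilon=1/2$ and $L=3$, and let $m$ be the largest integer with $(n+1)S\le\Delta$. Then $\Delta\le CnS$, and $\kappa$ is of order $\gamma m^8$.

Suppose that the method stops at iteration $K$. By (2.3),

$$\mathcal W:=\sum_{k<K}\|g_k\|\|s_k\|\le C(1+b)nS/\sigma.\tag{4.1}$$

We regard $\mathcal W$ as an integral along the polygonal path of the iterates, with weight $\|g_k\|$ on the $k$-th segment. Let $k_i\le K$ be the first iteration with $y>iS$. The variables of cell $i$ are still hidden at iteration $k_i$.

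Call cell $i$ *skipped* if $y\ge(i+\frac12)S$ at iteration $k_i$. If $p\ge1$ cells are skipped at the same iteration, then one of them has $t_i\ge pD/2$ and $w_i=0$. So the gradient has norm at least $pD/2$. By Lipschitz continuity, the path continues for a length of at least $D/12$ with weight at least $pD/4$. This piece contributes at least $pD^2/48=p\gamma S/32$ to $\mathcal W$. Different skipping iterations are separated by a path length of at least $S/2$, so the pieces are disjoint. Hence at most $32\mathcal W/(\gamma S)$ cells are skipped.

Call an index $i\le n-2$ *fast* if cell $i+1$ is not skipped and $k_{i+2}-k_i\le m$. In that case the path from iteration $k_{i+1}$ to iteration $k_{i+2}$ is longer than $S/2$. On its initial part of length $S/2$ we have $t_i\ge D/2$. By Lemma 6, at most one coordinate of $z^i$ ceases to be hidden per iteration, so $z^i_m=0$ at all iterations before $k_{i+2}$. The weight on this initial part is therefore at least $\gamma$. Hence at most $2\mathcal W/(\gamma S)$ indices are fast.

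Take $\gamma$ to be a large absolute multiple of $(1+b)/\sigma$. By (4.1), both counts are at most $n/8$. So $k_{i+2}-k_i>m$ for at least $n/2$ indices $i$. It follows that $K\ge nm/4=m^5/4\ge c(\kappa/\gamma)^{5/8}$. □

We now turn to monotone methods. The hard function forces the method to travel along a track with $n$ hidden walls. If a step jumps over about $m$ walls, we insert a smaller copy of the problem, with $m$ walls. The copy stays invisible until the method has lost almost all the height that it could use to jump through it. A monotone method cannot regain that height.

Fix $\delta\in(0,1/2)$ and put

$$J=\lceil\log_2(1/\delta)\rceil,\qquad E=8(3J+2),\qquad\Gamma=400E/\sigma,\qquad\gamma_j=\Gamma^{j-J-1}\quad(0\le j\le J).$$

A *track* $a$ has a size $n_a$, a depth $j_a\le J$, and a set $I_a$ of $n_a$ coordinates, called its *base*. It also has $n_a$ coordinates $z_{a,1},\dots,z_{a,n_a}$ of its own, called its *walls*. Define

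$$\xi_a=\frac1{4n_a}\sum_{c\in I_a}x_c,\qquad q_{a,i}=\xi_a-i-z_{a,i}.$$

Here $x_c$ denotes a coordinate of $x$. Note that $\|\nabla\xi_a\|=1/(4\sqrt{n_a})$.

The tracks form a tree. The root $o$ has depth $0$ and size $n_0$, and its base consists of coordinates used for nothing else. A child $b$ of $a$ has depth $j_a+1$, a size $m=n_b$, and an integer *offset* $r_b\ge0$. It reserves the indices in $(r_b,r_b+33m]$. The reserved intervals of the children of $a$ are disjoint and lie in $(0,n_a]$. The base of $b$ consists of the walls $z_{a,i}$ with $r_b+16m<i\le r_b+17m$. Thus all bases are disjoint, and at most $(J+2)n_0$ coordinates are used. Put

$$u_o=\sqrt{n_0}\,(5n_0-4\xi_o),\qquad u_b=\sqrt m\,\Big(\tfrac12(\xi_a-r_b-m)-4\xi_b\Big),$$

$$Q=2\|q_+\|^2,\qquad Q_b=2\sum_{r_b<i\le r_b+m}(q_{a,i})_+^2,$$

and let $h_b=H_{\gamma_{j_b}}(u_b)$ for every track, including the root. For $s,t\ge0$ let

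$$\Phi(s,t)=\max_{0\le\rho\le1}\Big\{\rho s+\tfrac12(1-\rho^2)t\Big\}.$$

The maximum is attained at $\rho=1$ if $t\le s$, and at $\rho=s/t$ otherwise. Also $t/2\le\Phi(s,t)\le s+t/2$. The function associated with the tree is

$$f=\tfrac14h_o+Q+\sum_{j=1}^J\Phi(2Q,P_j),\qquad P_j=Q+\sum_{b:\,j_b=j}\big(\Phi(Q_b,h_b)-Q_b\big).$$

**Lemma 7.** *For every tree, $f$ is convex and its gradient is $CJ$-Lipschitz. Moreover,*

$$Q\le f-\tfrac14\sum_bh_b\le(3J+1)Q,\tag{4.2}$$

*and $\|\nabla f\|\ge\gamma_{j_b}/6$ at every point where $u_b\ge101$.*

*Proof* Let $s,t$ be non-negative convex functions with $\beta$-Lipschitz gradients. Then $\Phi(s,t)$ is convex, and it has the continuous gradient $\rho\nabla s+\frac12(1-\rho^2)\nabla t$. On the set $\{t\le s\}$ this gradient equals $\nabla s$. On the open set $\{s<t\}$ its local Lipschitz constant is at most

$$\beta+\|\nabla s-\rho\nabla t\|^2/t\le9\beta,$$

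because $\|\nabla s\|^2\le2\beta s$ and $\|\nabla t\|^2\le2\beta t$. So the gradient is $9\beta$-Lipschitz everywhere.

As a function of $(q,u)$, each $P_j$ is a sum of terms $\Phi(Q_b,h_b)$ and $2(q_{a,i})_+^2$ in disjoint groups of variables. Hence $f$ is a convex, coordinatewise non-decreasing function of $(q,u)$ with $CJ$-Lipschitz gradient. The map $x\mapsto(q,u)$ is affine. Its linear part has norm at most $2$, since the bases are disjoint and the sizes of the children of $a$ sum to at most $n_a$. This proves the first claim. The bounds on $\Phi$ give (4.2).

For a coordinate $c$, let $\phi_c\ge0$ be the sum of $\partial f/\partial q_{a,i}$, if $c$ is the wall $z_{a,i}$, and $n_b^{-1/2}\partial f/\partial u_b$, if $c\in I_b$. By the chain rule,

$$\nabla f=-\phi+\sum_at_a\nabla\xi_a,\qquad t_a=\sum_i\frac{\partial f}{\partial q_{a,i}}+\frac12\sum_{b\text{ child of }a}\sqrt{n_b}\,\frac{\partial f}{\partial u_b}.\tag{4.3}$$

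The number $t_a\ge0$ is at most the sum of $\phi_c$ over the walls of $a$. By the Cauchy–Schwarz inequality and the disjointness of the bases, $\|\sum_at_a\nabla\xi_a\|\le\|\phi\|/4$. Thus $\|\nabla f\|\ge\frac34\|\phi\|$.

Suppose that $u_b\ge101$, and write $\gamma=\gamma_{j_b}\le1$, so that $h_b\ge100\gamma$. For the root, $\|\phi\|\ge\gamma/4$. For another track there are two cases. If $Q\ge h_b/100$, then $\|\phi\|\ge4\|q_+\|\ge\gamma$. Otherwise $Q_b<h_b/100$ and $2Q<P_{j_b}/25$. Both factors $\frac12(1-\rho^2)$ in $\partial f/\partial u_b$ then exceed $0.49$, so $\|\phi\|\ge0.24\gamma$. In all cases $\|\nabla f\|\ge\gamma/6$. □

The next lemma shows that the tracks that have been left behind contribute little.

**Lemma 8.** *Let $\mathcal A$ be a path in the tree that starts at the root. Suppose that $\xi_a\ge r_b+33n_b$ whenever $b\notin\mathcal A$ is a child of $a\in\mathcal A$. Then $\sum_{b\notin\mathcal A}h_b\le Q/2$.*

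*Proof* Put $e_a=0$ for $a\in\mathcal A$, and $e_a=(n_a-\xi_a)_+$ otherwise. Let $b\notin\mathcal A$ have parent $a$ and size $m$. Then $\xi_a\ge r_b+33m-e_a$. Let $\bar q_b$ be the mean of $(q_{a,i})_+$ over the base of $b$. Averaging the definition of $q_{a,i}$ gives $4\xi_b\ge\xi_a-r_b-17m-\bar q_b$. With $v_b=\sqrt m(\bar q_b+e_a)$, it follows that

$$u_b\le v_b,\qquad\sqrt m\,e_b\le v_b/4.$$

The sizes of the children of $a$ sum to at most $n_a$. Hence the triangle inequality gives

$$\|v\|\le\|q_+\|+\Big(\sum_an_ae_a^2\Big)^{1/2}\le\|q_+\|+\|v\|/4.$$

Therefore $\sum_{b\notin\mathcal A}h_b\le\frac12\|v\|^2\le\frac89\|q_+\|^2\le Q/2$. □

We build the tree while the method runs, starting with the root alone. Let $\underline n=\lceil n_0^\delta\rceil$. Every track will have size at least $\underline n$, and we assume that this number is large in terms of $\sigma$ and $\delta$.

A *play* on a track $a$ begins at an iterate where $\xi_a=0$, with a *marker* $r=0$. The play on the root begins at $x_0$. A child of $a$ first *waits*, and is then either *abandoned* or played. Each later iterate is treated, before its gradient is revealed, by the following rules for the deepest track $a$ in play.

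- **R1**: [No child of $a$ is waiting]. Let $m=\lfloor(\xi_a-r)/14\rfloor$. If $m<\underline n$, replace $r$ by $\max\{r,\lceil\xi_a\rceil\}$. Otherwise create a waiting child with offset $r$ and size $m$, and increase $r$ by $33m$.
- **R2**: [A child $b$ of size $m$ is waiting]. If $\xi_a\notin[r_b+13m,r_b+16m]$, abandon $b$ and, unless the play on $a$ ends, apply **R1** to the same iterate. If $\xi_a$ lies in this interval and $Q\le h_b$, begin the play on $b$. Otherwise $b$ continues to wait.

The play on $a$ ends as soon as $r\ge n_a/2$ and no child of $a$ is waiting or in play. It includes the plays on its descendants.

**Lemma 9.** *For a monotone method this construction is well defined, and the creation of a child is a replacement allowed by Lemma 5. Consider the play on a track $a$ of size $n$ and depth $j$, begun at iteration $k_0$. At each of its iterates $x_k$, with $r$ the marker before $x_k$ is treated,*

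$$Q(x_k)+\frac\sigma2\sum_{k_0\le l<k}\|g_l\|\|s_l\|\le E\gamma_jn^{3/2},\tag{4.4}$$

$$\xi_a\le r+\sqrt n,\qquad u_a\ge n^{3/2},\qquad\|g_k\|\ge\gamma_j/6.\tag{4.5}$$

*If $a$ has a parent $a'$, then also $r_a+12n\le\xi_{a'}\le r_a+17n$.*

*Proof* We use induction on $k$, and for each $k$ we treat the tracks from the root downwards. We include two further claims in the induction: the walls of a track in play with index larger than its marker are hidden, and the base and walls of a waiting child are hidden. The second claim ensures that each play begins with $\xi_a=0$.

*The energy bound.* Let $G=\frac14\sum h_{a''}$, summed over the strict ancestors $a''$ of $a$. This function is $\gamma_j/\Gamma$-Lipschitz, and $f-G\ge Q$ by (4.2).

At iteration $k_0$, Lemma 8 applies to the path ending at $a$. Indeed, the position of each strict ancestor exceeds the offset of its current child, and all its earlier children reserved indices no larger than that offset. Moreover $Q\le h_a\le8\gamma_jn^{3/2}$ at this iteration. By (4.2),

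$$(f-G)(x_{k_0})\le(3J+2)h_a\le E\gamma_jn^{3/2}.$$

By the induction hypothesis, $\gamma_j/\Gamma\le\frac\sigma2\|g_l\|$ for $k_0\le l<k$. Summing (2.3) with $\nu_l=0$ now gives (4.4).

*The positions.* By (4.4) and the earlier gradient bounds, the length of the path since $k_0$ is at most $12En^{3/2}/\sigma$. If $a$ has a parent $a'$, the first inequality in (4.5) at the creation of $a$ gives $n\le\sqrt{n_{a'}}/14$. So $\xi_{a'}$ has changed by at most $3E\sqrt n/\sigma\le n$ since $k_0$. This proves the assertion about $\xi_{a'}$.

Rule **R1** is applied only when $r<n/2$, and each earlier application increased $r$ by at most $3\sqrt n$. Hence $r+\sqrt n\le n/2+4\sqrt n\le n$. The walls beyond $r$ are hidden. If $\xi_a>r+\sqrt n$, we would have

$$Q\ge2\sum_{i=r+1}^n(\xi_a-i)_+^2\ge n^{3/2}/8,$$

which contradicts (4.4). Thus $\xi_a\le r+\sqrt n\le n$. The definition of $u_a$ then gives $u_a\ge n^{3/2}$, and Lemma 7 gives the last inequality in (4.5).

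*Creation of a child.* A new child $b$ has size $m\le\sqrt n/14$, and its reserved interval lies in $(0,n]$. Consequently a track of depth $j$ has size at most $n_0^{2^{-j}}$, so a track of depth $J$ never gets a child.

On the subspace where the hidden coordinates vanish, we have $\xi_b=0$ and $q_{b,i}<0$ for all $i$. We also have $q_{a,i}\ge\xi_a-r_b-m$ for $r_b<i\le r_b+m$. Hence $Q_b\ge8(u_b)_+^2\ge16h_b$ on this subspace. So the new terms change neither the values nor the gradients of $f$ there, as Lemma 5 requires.

*Hidden coordinates.* If the play on $a$ continues after $x_k$ has been treated, then $\xi_a$ is at most the new marker. The walls beyond the marker have $q_{a,i}<0$ and belong to no base. By (4.3) they remain hidden.

Finally, suppose that a child $b$ is waiting after $x_k$ has been treated. Then $Q>h_b$, either by **R2** or, for a new child, by the previous paragraph. Lemma 8, applied to the path ending at $b$, gives

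$$P_{j+1}\le Q+\tfrac12(h_b+Q/2)\le2Q.$$

So $\partial f/\partial u_b=0$. Since $\xi_a\le r_b+16m$ and $\xi_b=0$, the numbers $q$ belonging to the base of $b$ and to its walls are all negative. By (4.3) these coordinates remain hidden. This completes the induction. □

**Theorem 4.** *Let $c_1\in(0,1)$, $c_2\in(0,1]$ and $\delta\in(0,1/2)$. There is $c=c(\sigma,\delta)>0$ such that, for all large $\kappa$, every monotone method has complexity at least $c\,\kappa^{2(1-\delta)/3}$.*

*Proof* We show, by downward induction on $j$, that a completed play on a track $a$ of size $n$ and depth $j$ contains at least $132^{\,j-J-1}n/\underline n$ steps.

Consider an abandoned child $b$ of size $m$. Between its creation and its abandonment, $\xi_a$ changes by at least $m$. So the path in this period has length at least $4m\sqrt n$. While $b$ waits we have $u_b\ge6m^{3/2}$, and Lemma 7 gives $\|g_k\|\ge\Gamma\gamma_j/6$. The waiting periods of different children are disjoint. By (4.4), the sizes of the abandoned children therefore sum to at most $3En/(\sigma\Gamma)\le n/132$. Together these children advance the marker by at most $n/4$.

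Let $K'$ be the number of applications of **R1** on $a$ that create no child. Each of them advances the marker by at most $14\underline n$. Since the marker reaches $n/2$,

$$\frac n4\le14\underline nK'+33\sum_{b\text{ played}}n_b.$$

The steps counted by $K'$ and the steps of the plays on the children are distinct. By the induction hypothesis, their total number is at least

$$132^{\,j-J}\Big(K'+\sum_{b\text{ played}}n_b/\underline n\Big)\ge132^{\,j-J-1}n/\underline n.$$

For $j=J$ the sum is empty, so this also starts the induction.

The play on the root thus lasts at least $c\,n_0^{1-\delta}$ steps. By (4.5), all its iterates have $\|g_k\|>\varepsilon:=\gamma_0/7$. Every function in the construction is non-negative, satisfies $f(0)\le n_0^{3/2}$, and has an $L$-Lipschitz gradient with $L=CJ$. So $n_0$ may be taken of order $\kappa^{2/3}$. □

**Corollary 1.** *Let $c_1,c_2\le c_*$, and fix $L,\Delta,b>0$. As $\varepsilon\to0$, the optimal complexities of the monotone, $b$-summable and $b$-bounded methods are, respectively,*

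$$\varepsilon^{-4/3+o(1)},\qquad\varepsilon^{-5/4+o(1)},\qquad\varepsilon^{-1+o(1)}.$$

*For arbitrary $c_1,c_2$, every method that uses the Zhang–Hager rule with a fixed $\eta_{\max}<1$ has complexity $\Omega(\varepsilon^{-5/4})$.*

*Proof* Combine Theorems 1–4, the bound stated after Lemma 6, and Remark 1. □

## 5. Conclusions

We determined the optimal complexity exponents of gradient-related line-search methods on smooth convex functions in three regimes. The regimes are strictly ordered. A total allowance of non-monotonicity equal to any fixed fraction of the initial gap already beats every monotone method. Bounded non-summable terms give a further improvement and reach the optimal first-order rate up to logarithms.

The lower bounds concern deterministic methods in a dimension that grows with $\kappa$. They apply to any Riemannian method in the family that must also work on Euclidean spaces, including the algorithm of [1]. The upper bounds are proved only in the Euclidean case. They use a free choice of the trial step, and our constant $c_*$ is very small. Three questions remain open: whether the factor $\kappa^{\delta}$ can be removed from the monotone lower bound, which exponent belongs to the max-type rule of [2], and whether the upper bounds extend to geodesically convex functions on curved manifolds.

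## References

1. Oviedo H. (2023) A worst-case complexity analysis for Riemannian non-monotone line-search methods. Preprint.
2. Grippo L., Lampariello F. and Lucidi S. (1986) A nonmonotone line search technique for Newton's method. SIAM Journal on Numerical Analysis, vol. 23(4), pp. 707–716.
3. Zhang H. and Hager W. (2004) A nonmonotone line search technique and its application to unconstrained optimization. SIAM Journal on Optimization, vol. 14(4), pp. 1043–1056.
4. Sachs E. and Sachs S. (2011) Nonmonotone line searches for optimization algorithms. Control and Cybernetics, vol. 40(4), pp. 1059–1075.
5. Cartis C., Sampaio Ph. and Toint Ph. (2015) Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization. Optimization, vol. 64(5), pp. 1349–1361.
6. Grapiglia G. and Sachs E. (2017) On the worst-case evaluation complexity of non-monotone line search algorithms. Computational Optimization and Applications, vol. 68, pp. 555–577.
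7. Grapiglia G. and Sachs E. (2021) A generalized worst-case complexity analysis for non-monotone line searches. Numerical Algorithms, vol. 87, pp. 779–796.
8. Galli L., Fox C., Bartolomaeus W., Schmidt M. and Rauhut H. (2026) Flatland: the adventures of gradient descent with large step sizes. arXiv:2606.06722.
9. Carmon Y., Duchi J., Hinder O. and Sidford A. (2020) Lower bounds for finding stationary points I. Mathematical Programming, vol. 184, pp. 71–120.
10. Carmon Y., Duchi J., Hinder O. and Sidford A. (2021) Lower bounds for finding stationary points II: first-order methods. Mathematical Programming, vol. 185, pp. 315–355.
11. Kim D. and Fessler J. (2021) Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. Journal of Optimization Theory and Applications, vol. 188, pp. 192–219.
12. Altschuler J. and Parrilo P. (2025) Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. Mathematical Programming.
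13. Grimmer B., Shu K. and Wang A. (2025) Accelerated objective gap and gradient norm convergence for gradient descent via long steps. INFORMS Journal on Optimization.
14. Ma J. and Chen Y. (2026) A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.
15. Jeong Y. and Hong Y. (2026) Silver rate is sharp for gradient descent. arXiv:2611.30100.
16. Adaptive gradient descent breaks the silver rate (2026). arXiv:2612.38130.
17. Agarwal N., Goel S. and Zhang C. (2021) Acceleration via fractal learning rate schedules. arXiv:2103.01338.
18. Liu Y., Zeng Z. and Zhang J. (2026) Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization. arXiv:2611.33931.
19. Beck A. and Teboulle M. (2009) Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. IEEE Transactions on Image Processing, vol. 18(11), pp. 2419–2434.
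20. Nesterov Yu., Gasnikov A., Guminov S. and Dvurechensky P. (2021) Primal–dual accelerated gradient methods with small-dimensional relaxation oracle. Optimization Methods and Software, vol. 36(4), pp. 773–810.
21. Nesterov Yu. (1983) A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Mathematics Doklady, vol. 27, pp. 372–376.
22. Nesterov Yu. (2012) How to make the gradients small. Optima, vol. 88, pp. 10–11.
23. Kiwiel K. (1983) An aggregate subgradient method for nonsmooth convex minimization. Mathematical Programming, vol. 27, pp. 320–341.
24. Nemirovski A. and Yudin D. (1983) Problem complexity and method efficiency in optimization. Wiley.
25. Guzmán C. and Nemirovski A. (2015) On lower complexity bounds for large-scale smooth convex optimization. Journal of Complexity, vol. 31(1), pp. 1–14.
26. Absil P.-A., Mahony R. and Andrews B. (2005) Convergence of the iterates of descent methods for analytic cost functions. SIAM Journal on Optimization, vol. 16(2), pp. 531–547.
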